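# Sign- and Rank-Based Forward Learning Is Differentially Private Without Added Noise, for Every Loss and in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward learning estimates gradients from randomly perturbed forward passes. It has been asked whether this randomness already provides differential privacy (DP). Earlier positive answers treat the estimator as exactly Gaussian or require adjacent gradients to be close, and the standard estimators fail in the worst case. We prove that the answer is yes when each example draws its own perturbations and its loss enters through a sign or a rank. Fix $\eta>0$. Without clipping or added noise, a sign step with $b+1$ examples and $K$ perturbations per example satisfies $\mu$-Gaussian DP with $\mu^2=(\frac{8}{\pi-2}+\eta)K/b$, up to an error $2Ke^{-c(\eta)b}$. This holds for every measurable loss in every dimension, and the constant $8/(\pi-2)$ is optimal. The proof rests on a dimension-free limit theorem. A sum of $N$ independent vectors with bounded densities relative to a Gaussian contains, up to error $e^{-cN}$, an independent Gaussian with almost its whole covariance. We also bound the privacy loss of perturbing activations, and obtain near-optimal private convex learning with no added noise.

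## 1 Introduction

Trained networks can reveal their training examples, and differential privacy is the standard way to limit this. The usual method, DP-SGD (Abadi et al., 2016), backpropagates through each example, clips the gradient and adds Gaussian noise.

Forward-learning methods estimate the gradient from perturbed forward passes. They apply to black-box and non-differentiable models, and their updates are random from the outset. Feng et al. (2025) proposed counting this randomness as the privacy noise. Tang et al. (2024) and Zhang et al. (2024) raised the same possibility for zeroth-order optimization. The underlying question is: *can the perturbations of forward learning, with nothing added, protect every dataset as Gaussian noise does?*

There are two obstacles. First, the update is not Gaussian. A central limit theorem for $N$ summands has error of order $N^{-1/2}$, far above the $\delta$ that privacy requires, and the error usually grows with the dimension. Second, the covariance of the update depends on the data, and in high dimension an observer can measure its scale accurately. This second effect invalidates the privacy bound stated by Feng et al. (Section 4.1).

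We overcome both obstacles for estimators in which the loss only selects among finitely many unit combinations of the perturbations. Our contributions are as follows.

- We prove that sums of Gaussian-dominated vectors contain an independent Gaussian of almost full covariance, up to exponentially small error. No smoothing is needed, and the dimension may be arbitrarily larger than the number of summands (Theorem 3.3).
- We deduce that sign- and rank-based forward learning is private for every black-box loss, with the exact leading constant (Theorem 3.4 and Proposition 4.1).
- For perturbed activations, we bound the privacy loss by a mean term plus a covariance term. Both terms are necessary (Theorem 3.5).
- For convex Lipschitz losses, we attain the optimal private sample size and the query count of non-private two-point methods, both up to logarithms (Theorem 4.2).

## 2 Background and Related Work

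### 2.1 Differential privacy

Two datasets are adjacent if one is obtained from the other by replacing one example.

**Definition 2.1** (Dwork and Roth, 2014). A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on any adjacent datasets satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$.

We track privacy with the Gaussian DP of Dong et al. (2022), allowing an error in total variation (TV).

**Definition 2.2.** A pair $(P,Q)$ is *$(\mu,\delta)$-GDP* if some Markov kernel maps $\mathcal N(0,1)$ to within TV distance $\delta$ of $P$, and $\mathcal N(\mu,1)$ to within $\delta$ of $Q$. A mechanism is $(\mu,\delta)$-GDP if its output laws on all adjacent datasets are.

This notion is symmetric and is preserved by post-processing. It also has the following properties (Appendix B.1).

**Proposition 2.3.** An adaptive composition of $(\mu_t,\delta_t)$-GDP mechanisms is $((\sum\mu_t^2)^{1/2},\sum\delta_t)$-GDP. A $(\mu,\delta)$-GDP mechanism is $(\epsilon,\delta')$-DP for every $\epsilon\ge0$, where
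$$\delta'=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu)+(1+e^\epsilon)\delta .$$

### 2.2 Differential privacy from inherent randomness

Blocki et al. (2012) showed that Gaussian random projections of well-conditioned data are private. Grining and Klonowski (2017) analysed noiseless sums through the Berry–Esseen theorem, which gives $\delta$ of order $N^{-1/2}$.

For forward estimators, Gratton et al. (2022) and Feng et al. (2025) replace the update by a Gaussian without accounting for the error. Gupta et al. (2025) proved that the usual one- and two-point estimators are not private, using the fact that they return zero on the zero loss. Wang and Tang (2026) obtain a guarantee for a directional-derivative estimator when adjacent gradients are nondegenerate and relatively close. Our main privacy theorem has no condition on the data or the loss.

Our sign estimator resembles the half-space randomizer of Duchi et al. (2013) with its randomized response removed. A single message can then reveal its example completely, so amplification by shuffling (Feldman et al., 2021) does not apply. The privacy comes from summation.

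### 2.3 Forward learning

The unified likelihood ratio method (ULR; Jiang et al., 2023) multiplies each perturbation by the observed loss. Other methods use the sign of a loss difference (Saha et al., 2021) or the ranks of several losses (Wierstra et al., 2014; Salimans et al., 2017). We analyse these sign and rank estimators, run independently on each example.

### 2.4 Limit theorems in high dimension

Lanconelli and Stan (2016) proved a dimension-free local limit theorem using Wick products, after adding an independent Gaussian. Maitre (2026) proved a dimension-free entropic central limit theorem under a Poincaré inequality, which our summands need not satisfy. Neither gives an exponentially small error.

The first step of our proof adapts the martingale embedding of Eldan, Mikulincer and Zhai (2020). The second uses Hermite expansions, as in Bobkov et al. (2019), and bounds a logarithm through a Hamilton–Jacobi equation, in the spirit of Brydges and Kennedy (1987).

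## 3 Methodology

Section 3.1 fixes notation and Section 3.2 describes the algorithm. Section 3.3 states its privacy guarantees, and Section 3.4 compares it with DP-SGD.

### 3.1 Preliminaries

The dataset has $n$ examples, and $\ell(\theta;x)$ is an arbitrary measurable loss. We write $\gamma=\mathcal N(0,I_d)$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

**Definition 3.1.** A random vector $X$ is *$M$-dominated* if $\Pr(X\in E)\le M\gamma(E)$ for every Borel set $E$. A law *has Gaussian factor $C$* if it equals $\nu*\mathcal N(0,C)$ for some probability measure $\nu$.

Having factor $C$ is preserved by mixing and by convolution with any law. It implies having factor $C'$ whenever $0\preceq C'\preceq C$.

### 3.2 Forward learning by selection

> **Algorithm 1: Forward learning by selection (FLS)**
>
> **Input:** a set $\mathcal W$ of $M$ unit vectors in $\mathbb R^\lambda$, batch size $b+1$, repetitions $K$.
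>
> For $t=1,\dots,T$:
> 1. Choose a batch of $b+1$ indices independently of the data.
> 2. For each $i$ in the batch and each $k\le K$, draw fresh independent $z_1,\dots,z_\lambda\sim\gamma$. Use forward passes on example $i$ alone to select $w\in\mathcal W$. Set $X_{ik}=\sum_jw_jz_j$.
> 3. Release $U_t=\sum_i J_i\sum_kX_{ik}$, and compute $\theta_{t+1}$ from the released values.

For *parameter perturbation*, $J_i=I$. For *activation perturbation*, as in ULR, $J_i$ is the transposed Jacobian of the perturbed layer's output on example $i$ with respect to its parameters.

**Sign rule.** Here $\mathcal W=\{\pm1\}$ and
$$X=z\,\operatorname{sign}\big(\ell(\theta+\sigma z;x)-\ell(\theta-\sigma z;x)\big),\qquad \operatorname{sign}(0)=1 .$$

**Rank rule.** Here $\mathcal W$ consists of the permutations of a fixed unit vector, and the order of the losses $\ell(\theta+\sigma z_j;x)$ selects the permutation.

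**Proposition 3.2.** Each $X_{ik}$ is $M$-dominated. If $\mathcal W=\{\pm1\}$, its mean $m$ satisfies $\|m\|^2\le2/\pi$ and its covariance is $I-mm^\top$.

*Proof.* For fixed $w$, the vector $\sum w_jz_j$ has law $\gamma$. Take a union bound over $w$. If $X=\pm z$, then $XX^\top=zz^\top$ and $\langle X,e\rangle\le|\langle z,e\rangle|$ for every $e$. ∎

These are the only properties of the loss that the privacy proofs use.

### 3.3 Differential privacy of FLS

A sum of non-Gaussian vectors is generally not exponentially close to a Gaussian. For privacy it is enough that the sum *contains* one.

**Theorem 3.3.** For all $M\ge1$ and $\eta\in(0,1)$ there is $c>0$ with the following property. For every $d$ and $N$, let $S$ be a sum of $N$ independent $M$-dominated vectors in $\mathbb R^d$, not necessarily identically distributed. Then the law of $S$ is within TV distance $2e^{-cN}$ of a law with Gaussian factor $(1-\eta)\operatorname{Cov}(S)$.

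The proof is in Appendix A.

Now fix the current parameter and two adjacent batches. For the common examples $i=1,\dots,b$, put $\Sigma_i=\operatorname{Cov}(X_{i1})$ and $\bar\Sigma=\frac1b\sum_i\Sigma_i$. For the two versions of the replaced example, let $m,m'$ be the means of the selected vector and let $J,J'$ be the matrices in step 3.

**Theorem 3.4 (parameter perturbation).** For all $M\ge1$ and $\eta\in(0,1)$ there is $c>0$ such that, for every loss and all $d,b,K$, the two laws of $U_t$ are $(\mu,\delta)$-GDP with
$$\mu^2=\frac Kb\Big((m-m')^\top\bar\Sigma^{-1}(m-m')+\eta\Big),\qquad\delta=2Ke^{-cb}.$$
Consequently the whole run $(U_1,\dots,U_T)$ is $\big(\sqrt{(\chi+\eta)TK/b},\ 2TKe^{-cb}\big)$-GDP, where
$$\chi=\frac{8}{\pi-2}\ \text{ if }\mathcal W=\{\pm1\},\qquad\chi=16M^2\log M\ \text{ in general.}$$

Thus a batch of size $O(\log(TK/\delta))$ brings the error below $\delta$, whatever the size of the model. Theorem 3.4 is a special case of the next result, proved in Appendix B.

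**Theorem 3.5 (general perturbation).** Suppose $A=\sum_{i=1}^bJ_i\Sigma_iJ_i^\top$ is invertible. Put
$$v=A^{-1/2}(Jm-J'm'),\quad H=A^{-1/2}JJ^\top A^{-1/2},\quad H'=A^{-1/2}J'J'^\top A^{-1/2},$$
and let $\tau>0$ be an upper bound on $\|H\|$ and $\|H'\|$. For every $\eta\in(0,1)$, the two laws of $U_t$ are $(\mu,\delta)$-GDP with
$$\mu^2=(1+\eta)\Big(K\|v\|^2+\tfrac12\|H-H'\|_F^2\Big)+\eta K\tau,\qquad\delta=2Ke^{-c/\tau}+\delta_0 .$$
Here $c=c(M,\eta)>0$ and $\delta_0=2be^{-cK}$. If $J_1=\dots=J_b$, one may take $\delta_0=2e^{-cbK}$.

### 3.4 DP-SGD versus FLS

**Noise at equal privacy.** Suppose example $i$ has gradient $g_i\neq0$. As $\sigma\to0$, the sign rule has mean $\sqrt{2/\pi}\,g_i/\|g_i\|$. In this limit $\sqrt{\pi/2}\,U_t/K$ is unbiased for $\sum g_i/\|g_i\|$, with covariance at most $\frac{\pi(b+1)}{2K}I$. DP-SGD with normalized gradients adds covariance $4\mu^{-2}I$ to this sum. At the worst-case $\mu$ of Theorem 3.4, the ratio of the two is
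$$\frac{\pi}{\pi-2}+O(\eta+1/b),\qquad\frac{\pi}{\pi-2}\approx2.75 .$$

**Repetitions cost privacy.** Averaging more forward passes removes the randomness that protects the data. The number $K$ therefore plays the role of the inverse noise variance in DP-SGD.

**Black-box losses.** FLS with parameter perturbation needs no clipping, continuity or sensitivity bound. The loss may be adversarial, provided it sees one example at a time.

## 4 Evaluation of the Bounds

### 4.1 Analysis of the DP bound

**The mean term is exact.** The following holds for parameter perturbation.

**Proposition 4.1.** Fix $M$. Take a sequence of adjacent batches with $b\to\infty$, and repeat the step $T$ times independently. Let $d,K,T$ vary so that
$$\frac{TK}{b}(m-m')^\top\bar\Sigma^{-1}(m-m')\to\mu_\infty^2\in(0,\infty).$$
If the $T$ outputs are $(\mu,\delta_b)$-GDP with $\delta_b\to0$, then $\mu\ge\mu_\infty$.

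*Proof.* Let $e$ be the unit vector along $\bar\Sigma^{-1}(m-m')$. The statistic $\sum_t\langle e,U_t\rangle$ is a sum of independent terms. Their third absolute moments are bounded by domination, and their variances are bounded below by Lemma A.1. Under either batch the total variance is $(1+o(1))TKb\,e^\top\bar\Sigma e$, and the two means differ by $TK\langle e,m-m'\rangle$. By Lyapunov's theorem, a common affine rescaling makes the two laws converge to $\mathcal N(0,1)$ and $\mathcal N(\mu_\infty,1)$. A threshold test gives $\mu\ge\mu_\infty$. ∎

For the sign rule take $\ell(\theta;x)=\langle\theta,x\rangle$, with all common examples equal to $e_1$ and the replaced example equal to $\pm e_1$. Full-batch steps are then independent, and the quadratic form equals $(8/\pi)/(1-2/\pi)=8/(\pi-2)$. So this constant cannot be lowered.

**The covariance term is exact.** Take $K=1$, every $X_{i1}\sim\gamma$, $J_i=J=I$ and $J'=2I$. This is the unclipped likelihood ratio estimator with constant losses $1$ and $2$. The outputs are $\mathcal N(0,(b+1)I)$ and $\mathcal N(0,(b+4)I)$. If $b\to\infty$ and $d/b^2\to\kappa>0$, their rescaled squared norms converge to a Gaussian pair with $\mu^2=9\kappa/2=\lim\frac12\|H-H'\|_F^2$.

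**The exponential rate is optimal.** Let $S$ be a sum of $N$ half-normal variables, so $S\ge0$ and $\mathbb ES\le N$. Suppose $S$ is within TV distance $\delta\le1/4$ of $V+G$, where $G\sim\mathcal N(0,(1-\eta)\operatorname{Var}S)$ is independent of $V$. Markov's inequality gives $\Pr(V+G\le4N)\ge1/2$, so $\Pr(V\le5N)\ge1/4$. Hence $\delta\ge\frac14\Pr(G<-5N)\ge e^{-C(\eta)N}$.

**A lower bound on the covariance is not enough.** The DP-ULR algorithm of Feng et al. (2025) weights perturbations by the loss. It scales them so that the smallest eigenvalue of the batch covariance is at least $C^2\sigma_0^2$, and clips each example's estimate at norm $C$. Its stated Rényi bound does not depend on $d$.

Consider its variant with identity Jacobian, equality in the scaling rule, sampling rate $q$ and minimum batch size $N_B\ge2$. For constant losses $L_i$, the estimates before clipping are independent with laws $\mathcal N(0,C^2\sigma_0^2L_i^2I/\sum_jL_j^2)$. Let all examples have loss $1/d$, and form a neighbour in their sense by adding one example with loss $1$. Let $d\to\infty$.

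- If the added example is absent from the batch, every estimate is clipped to a uniform vector of norm $C$. The squared norm of the sum tends to $C^2$ times the batch size, which is at least $2C^2$.
- If it is present, all other estimates tend to zero, and the squared norm tends to $C^2$.

Thus one event has probability $o(1)$ under one dataset and at least $q-o(1)$ under the other. No dimension-free Rényi bound is possible for DP-ULR.

### 4.2 Convex learning

The sign rule estimates normalized gradients. Comparing the loss difference with a public threshold recovers the gradient itself.

**Theorem 4.2.** Let each $\ell(\cdot;x)$ be convex and $1$-Lipschitz on $\mathbb R^d$, and let $\Theta$ be closed and convex with diameter at most $1$. Let $\alpha,\epsilon,\delta\in(0,\frac12)$ and $\iota=\log(d/(\alpha\delta))$. Suppose
$$n\ge C\iota^{3/2}\sqrt{d+\iota}\,/(\alpha\epsilon)$$
for a sufficiently large absolute constant $C$. Then an instance of FLS with $\mathcal W=\{\pm1\}$, $K=1$ and $b=O(\iota)$ is $(\epsilon,\delta)$-DP. Its expected excess empirical risk over $\Theta$ is $O(\alpha)$, and it uses $O((d+\iota)\alpha^{-2}\log(1/\alpha))$ forward passes.

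The proof is in Appendix C. For $\delta=o(1/n)$, every private algorithm needs $n=\Omega(\sqrt d/(\alpha\epsilon))$ (Bassily et al., 2014). The optimal non-private stochastic two-point method uses order $d/\alpha^2$ evaluations (Duchi et al., 2015).

### 4.3 Dense layers

Apply the sign rule to the $d$ outputs of a dense layer with inputs $a_i$. Then $J_iy=ya_i^\top$ and $A\succeq(1-\frac2\pi)\,I_d\otimes\sum_{i=1}^b a_ia_i^\top$. Suppose both versions $a$ of the replaced input have leverage $a^\top(\sum a_ia_i^\top)^{-1}a\le h$. We may take $\tau=3h$, and $H,H'$ have rank at most $d$. Theorem 3.5 gives
$$\mu^2=O(Kh+dh^2).$$
The second term is the cost of a data-dependent Jacobian, and it grows with the width of the layer.

## 5 Conclusions

The randomness of forward learning gives worst-case differential privacy when examples are perturbed independently and losses enter through signs or ranks. For parameter perturbation, the privacy loss is, to leading order and in every dimension, that of a Gaussian mechanism with the same mean shift and noise covariance. Perturbing activations adds one explicit term. Appendix D discusses limitations.

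## A Distribution of the Estimated Gradients

No constant below depends on $d$. For $K\ge1$ and $C\ge2$ we have $\min(1,CKe^{-x})\le2Ke^{-x/\log_2C}$. We may therefore absorb constant prefactors into $c$, and assume that $N$ or $1/\tau$ is large.

Theorem 3.3 is proved in three steps. Blocks of constant size are nearly Gaussian (Section A.2). Sums of nearly Gaussian vectors have a Gaussian factor up to exponentially small error (Section A.3). Section A.4 combines the two.

### A.1 Restatement of previous results

**Föllmer's process** (Lehec, 2013; Eldan and Mikulincer, 2020). Let $X$ have law $f\gamma$, mean $m$ and finite relative entropy. Let $(Y_t)_{t\le1}$ have density $f(Y_1)$ relative to Wiener measure, so that $Y_1\sim X$. Put
$$h(t,y)=\mathbb Ef(y+\sqrt{1-t}\,Z),\qquad u_t=\nabla\log h(t,Y_t),\qquad\Gamma_t=\frac{\operatorname{Cov}(Y_1\mid\mathcal F_t)}{1-t},$$
where $Z\sim\gamma$. Then $B_t=Y_t-\int_0^tu_s\,ds$ is a Brownian motion. Given $\mathcal F_t$, the vector $Y_1$ has density $f/h(t,Y_t)$ relative to $\mathcal N(Y_t,(1-t)I)$. Moreover,
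$$Y_1=m+\int_0^1\Gamma_t\,dB_t,\qquad u_t=m+\int_0^t\frac{\Gamma_s-I}{1-s}\,dB_s,\tag{1}$$
$$\|m\|^2+\int_0^1\frac{\mathbb E\|\Gamma_t-I\|_F^2}{1-t}\,dt=2\,\mathrm{KL}(f\gamma\,\|\,\gamma).\tag{2}$$
For any adapted drift $w$, the relative entropy of $B+\int_0^\cdot w$ with respect to Wiener measure is at most $\frac12\mathbb E\int_0^1\|w_t\|^2dt$.

**Martingale tails** (see Kallenberg and Sztencel, 1991). A continuous vector martingale started at $0$, whose quadratic variation has trace at most $V$, reaches norm $\omega$ with probability at most $2e^{-\omega^2/(2V)}$.

**Hermite expansions** (Janson, 1997). For a homogeneous polynomial $p(x)=\langle S,x^{\otimes j}\rangle$ with $S$ symmetric, put $|p|=\|S\|_F$. Let $\mathsf W_s=e^{-s\Delta/2}$ act on polynomials, where $\Delta$ is the Laplacian, and let $\mathsf W=\mathsf W_1$. Then $\mathsf Wp$ lies in the $j$-th Wiener chaos, and
$$\|\mathsf Wp\|_{L^2(\gamma)}=\sqrt{j!}\,|p|,\qquad\|\mathsf Wp\|_{L^q(\gamma)}\le(qj)^{j/2}|p|\quad(q\ge2).\tag{3}$$
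Write $u^{(j)}$ for the degree-$j$ part of a power series $u$. If $Y$ has density $g\in L^2(\gamma)$, then
$$g=\sum_j\mathsf W\hat g^{(j)},\qquad\hat g(x)=e^{-\|x\|^2/2}\,\mathbb Ee^{\langle x,Y\rangle}.$$
For independent $Z\sim\gamma$, the density of $\rho Y+\sqrt{1-\rho^2}Z$ is $\mathsf O_\rho g$. The Ornstein–Uhlenbeck operator $\mathsf O_\rho$ contracts $L^1(\gamma)$ and multiplies the $j$-th chaos by $\rho^j$.

We use the norms $[u]_t=\sum_j|u^{(j)}|t^j$. They are submultiplicative, because symmetrizing a tensor does not increase its norm.

### A.2 Blocks of constant size

**Lemma A.1.** If $X$ is $M$-dominated, with mean $m$ and covariance $\Sigma$, then
$$\|m\|^2+\tfrac12\|\Sigma+mm^\top-I\|_F^2\le M-1,\qquad\|m\|^2\le2\log M,\qquad\frac{I}{2M^2}\preceq\Sigma\preceq(2+4\log M)I .$$
In particular, $\|\Sigma-I\|_F\le3M$.

*Proof.* The first bound is Bessel's inequality for the first two chaoses, since $\int f^2d\gamma\le M$. Jensen's inequality gives $e^{\|m\|^2}\le\mathbb Ee^{\langle m,X\rangle}\le Me^{\|m\|^2/2}$. For a unit vector $e$, it also gives $\exp(\mathbb E\langle e,X\rangle^2/4)\le\sqrt2M$. Finally, $\langle e,X\rangle$ has Lebesgue density at most $M/\sqrt{2\pi}$, so its variance is at least $2\pi/(12M^2)$. ∎

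**Lemma A.2.** Fix $M$ and $\xi>0$, and let $L$ be large in terms of them. Let $X_1,\dots,X_L$ be independent and $M$-dominated. Suppose $\Sigma_*\succeq I/(2M^2)$ satisfies $\|\Sigma_*-\frac1L\sum\operatorname{Cov}X_i\|_F\le L^{-1/4}$. Then $\sum X_i$ is within TV distance $\xi$ of $\mathcal N(a,L\Sigma_*)$ for some $a$.

*Proof.* Replace each density $f_i$ by $(1-L^{-2})f_i+L^{-2}$. This moves the sum by at most $1/L$ in TV. By Lemma A.1 it moves each covariance by at most $4M/L^2$ in Frobenius norm.

Take independent Föllmer processes for the new densities. Given $\mathcal F_t$, the vector $(Y^i_1-Y^i_t)/\sqrt{1-t}$ is $(M/h^i_t)$-dominated, where $h^i_t=h_i(t,Y^i_t)\ge L^{-2}$. Hence
$$\frac{(h_t^i)^2}{2M^2}I\preceq\Gamma^i_t\preceq\Lambda I,\qquad\Lambda=2+4\log(ML^2).$$
The mean of $h^i_t$ equals its second moment under Wiener measure, which is at least $1$.

Put $A_t=\frac1L\sum_i(\Gamma_t^i)^2$, $\bar A_t=\mathbb EA_t$ and $V_t=\int_t^1\bar A_s\,ds$. Itô's isometry gives $V_t=\frac{1-t}L\sum_i\mathbb E\Gamma_t^i$, so
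$$\frac{1-t}{2M^2}I\preceq V_t\preceq\Lambda(1-t)I.\tag{4}$$

*Reduction to a drift.* By (1) and Lévy's characterization,
$$S:=L^{-1/2}\sum_i(X_i-\mathbb EX_i)=\int_0^1A_t^{1/2}dB_t$$
for a Brownian motion $B$. Let $E_t=A_t^{1/2}-\bar A_t^{1/2}$ and $R_s=\int_0^sV_t^{-1}E_t\,dB_t$. Integration by parts gives
$$\int_0^sE_t\,dB_t=V_sR_s+\int_0^s\bar A_tR_t\,dt .$$
By (4), $\|V_sV_t^{-1}\|\le2M^2\Lambda\frac{1-s}{1-t}$. Dominated convergence then shows that $V_sR_s\to0$ in $L^2$ as $s\to1$. Thus
$$S=\int_0^1\bar A_t^{1/2}(dB_t+w_t\,dt),\qquad w_t=\bar A_t^{1/2}R_t .$$
Since $\bar A$ is deterministic, the entropy bound for drifts, Itô's isometry and Fubini's theorem give
$$\mathrm{KL}\big(S\,\|\,\mathcal N(0,V_0)\big)\le\frac12\int_0^1\mathbb E\operatorname{tr}(E_tV_t^{-1}E_t)\,dt\le M^2\int_0^1\frac{\mathbb E\|E_t\|_F^2}{1-t}\,dt.\tag{5}$$

*Size of the drift.* Let $(\lambda_j,e_j)$ and $(\lambda_k',e_k')$ be orthonormal eigensystems of $\bar A_t$ and $A_t$. Then
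$$\|E_t\|_F^2=\sum_{j,k}\big(\sqrt{\lambda_k'}-\sqrt{\lambda_j}\big)^2\langle e_j,e_k'\rangle^2\le\sum_j\frac{\|(A_t-\bar A_t)e_j\|^2}{\lambda_j}.$$
By independence,
$$\mathbb E\|(A_t-\bar A_t)e_j\|^2\le\frac1L\min\Big\{\frac1L\sum_i\mathbb E\|((\Gamma^i_t)^2-I)e_j\|^2,\ \Lambda^2\lambda_j\Big\}.$$
Put $k_t=\frac1L\sum_i\mathbb E\|(\Gamma_t^i)^2-I\|_F^2$. Use the first bound when $\lambda_j\ge\frac12$ and the second otherwise. At most $4\|\bar A_t-I\|_F^2\le4k_t$ eigenvalues lie below $\frac12$. Therefore $\mathbb E\|E_t\|_F^2\le(2+4\Lambda^2)k_t/L$.

Since $\|\Gamma^2-I\|_F\le(1+\Lambda)\|\Gamma-I\|_F$, identity (2) bounds (5) by
$$2M^2(2+4\Lambda^2)(1+\Lambda)^2(\log M)/L,$$
which tends to zero. Finally, $V_0$ and $\Sigma_*$ are both at least $I/(2M^2)$, and $\|V_0-\Sigma_*\|_F\le L^{-1/4}+4M/L^2$. The relative entropy between the corresponding Gaussians therefore tends to zero uniformly in $d$. Pinsker's inequality finishes the proof. ∎

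### A.3 Removing a Gaussian from the sum

Inverting $\mathsf O_\rho$ on a truncated Hermite expansion produces a signed density. The next lemma shows that its negative part is exponentially small. Set
$$C_1=9e^6/2,\qquad\kappa=1/(28C_1)<10^{-3},\qquad C_2=1008 .$$

**Lemma A.3.** Let $R\ge1$ be an integer. Let $\varphi$ be a real formal power series with no terms of degree below $3$ and with $[\varphi]_{C_2\sqrt R}\le\kappa R$. Then there is a polynomial $P$, agreeing with $e^\varphi$ through degree $R$, such that $G=\mathsf WP$ satisfies
$$\int G\,d\gamma=1,\qquad\|G_{>R}\|_{L^2(\gamma)}\le e^{-R/2},\qquad\int G_-\,d\gamma\le2e^{-R/2}.$$
Here $G_{>R}$ is the projection of $G$ on the chaoses above $R$, and $G_-$ is its negative part.

*Proof.* Introduce a formal variable $\zeta$, and define
$$\varphi_\zeta=\sum_{r\ge1}\zeta^r\varphi^{(r+2)},\qquad e^{\varphi_\zeta}=\sum_{r\ge0}\zeta^rP_r,\qquad P=\sum_{r\le R}P_r .$$
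For $r\ge1$, all terms of $P_r$ have degree between $r+2$ and $3r$. So $P$ agrees with $e^\varphi$ through degree $R$, has constant term $1$, and has degree at most $3R$. Also $[P]_{C_2\sqrt R}\le e^{\kappa R}$. By (3), the $j$-th chaos component of $G$ has norm at most $2^{-j}e^{\kappa R}$. This proves the first two claims and gives $\|G\|_{L^2(\gamma)}\le2e^{\kappa R}$.

For the third claim we show that $G$ is very close to an exponential outside a small set.

*Step 1: the formal logarithm.* For $s\in[0,1]$, define formal series in $\zeta$ with polynomial coefficients by
$$v(s)=\log\big(\mathsf W_se^{\varphi_\zeta}\big),\qquad u(s)=\mathsf W_{-s}v(s)=\sum_{r\ge1}\zeta^ru_r(s).$$
Then $\partial_sv=-\frac12(\Delta v+\langle\nabla v,\nabla v\rangle)$, so $\partial_su=-\frac12\mathsf W_{-s}\langle\mathsf W_s\nabla u,\mathsf W_s\nabla u\rangle$. The product rule for $\Delta$ gives
$$\mathsf W_{-s}(\mathsf W_sf\cdot\mathsf W_sg)=\sum_{k\ge0}\frac{s^k}{k!}\langle\nabla^kf,\nabla^kg\rangle .$$
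Hence $u_r(0)=\varphi^{(r+2)}$ and
$$\partial_su_r=-\frac12\sum_{\substack{p+q=r\\p,q\ge1}}\ \sum_{k\ge1}\frac{s^{k-1}}{(k-1)!}\langle\nabla^ku_p,\nabla^ku_q\rangle.\tag{6}$$
Every term has $k\ge1$, so induction gives $\deg u_r\le r+2$.

*Step 2: its coefficients.* For homogeneous $f,g$ of degrees $i,j$, Cauchy–Schwarz gives $|\langle\nabla^kf,\nabla^kg\rangle|\le(ij)^k|f||g|$. This polynomial has degree $i+j-2k$. Thus
$$[\langle\nabla^ku_p,\nabla^ku_q\rangle]_{\sqrt R}\le y^k[u_p]_{\sqrt R}[u_q]_{\sqrt R},\qquad y=\frac{(p+2)(q+2)}R .$$
Summing over $k$ in (6) produces a factor of at most $ye^y$. For $p+q=r\le R$ we have $y\le9pq/R$ and $y\le pq/R+6$.

Put $\beta_r(s)=R^{-1}e^{-r^2/(2R)}[u_r(s)]_{\sqrt R}$. Since $r^2=p^2+q^2+2pq$, equation (6) implies
$$\beta_r(s)\le\beta_r(0)+C_1\sum_{p+q=r}pq\int_0^s\beta_p\beta_q\qquad(r\le R).$$
With $\vartheta=8/C_2$, the hypothesis gives $\beta_r(0)\le\kappa C_2^{-r}\le\kappa\vartheta^r/r^3$.

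We claim that $\beta_r(s)\le2\kappa\vartheta^re^{rs}/r^3$. Assume this for smaller indices. Since $\sum_{p+q=r}(pq)^{-2}\le7/r^2$, the integral term is at most
$$28C_1\kappa^2\vartheta^re^{rs}/r^3=\kappa\vartheta^re^{rs}/r^3 .$$
This proves the claim. Using $r^2/(2R)\le r/2$ and $8e^{3/2}<36$, we obtain
$$[u_r(1)]_{\sqrt R}\le2\kappa R\,(36/C_2)^r\qquad(r\le R).\tag{7}$$

*Step 3: positivity.* For $r\le R$ and $1\le j\le r+2$, apply (3) with $q=6R/j\ge2$. Since $e\sqrt6<7$, Markov's inequality shows that
$$|(\mathsf Wu_r(1)^{(j)})(x)|\le7^jR^{j/2}|u_r(1)^{(j)}|$$
outside a set of $\gamma$-measure $e^{-jq}=e^{-6R}$. The bound is trivial for $j=0$. All these bounds hold on a set $\Omega$ whose complement has measure at most $3R^2e^{-6R}\le e^{-4R}$. By (7),
$$|(\mathsf Wu_r(1))(x)|\le98\kappa R\,4^{-r}\qquad(x\in\Omega,\ r\le R).$$

Fix $x\in\Omega$ and consider the entire function
$$\psi(\zeta)=\exp\Big(\sum_{r=1}^R\zeta^r(\mathsf Wu_r(1))(x)\Big).$$
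It is bounded by $e^{R/10}$ on $|\zeta|=2$. The formal identity $\exp(\mathsf Wu(1))=\mathsf We^{\varphi_\zeta}$ shows that its Taylor coefficients through order $R$ are $(\mathsf WP_r)(x)$. Cauchy's estimate gives
$$|\psi(1)-G(x)|\le e^{R/10}2^{-R}\le e^{-R/2}.$$
Since $\psi(1)>0$, we have $G_-\le e^{-R/2}$ on $\Omega$. On the complement, Cauchy–Schwarz bounds $\int|G|\,d\gamma$ by $2e^{\kappa R}e^{-2R}\le e^{-R/2}$. ∎

**Proposition A.4.** Let $\eta\in(0,1)$ and $\xi=\kappa\eta/(8C_2^2)$. Let $Y_1,\dots,Y_N$ be independent and centred, with $\sum\operatorname{Cov}Y_i=NI$. Suppose their densities relative to $\gamma$ satisfy $\|g_i-1\|_{L^2(\gamma)}\le\xi$. Then $N^{-1/2}\sum Y_i$ is within TV distance $2e^{-c(\eta)N}$ of a law with Gaussian factor $(1-\eta)I$.

*Proof.* Put $R=\lfloor\eta N/C_2^2\rfloor$. We may assume $R\ge1$, and then $4\xi N\le\kappa R$. Let $F$ be the density of the normalized sum relative to $\gamma$.

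*High degrees.* Take independent $z_i\sim\gamma$ and put $Z=N^{-1/2}\sum z_i$. Then
$$F(Z)=\mathbb E\Big[\prod_ig_i(z_i)\,\Big|\,Z\Big]=\sum_{\mathcal I\subset[N]}\mathbb E\Big[\prod_{i\in\mathcal I}(g_i-1)(z_i)\,\Big|\,Z\Big].$$
For nonempty $\mathcal I$, condition first on the sums of the $z_i$ inside and outside $\mathcal I$. This writes the corresponding term as $(\mathsf O_\rho k)(Z)$, with $\rho^2=|\mathcal I|/N$ and $\|k\|_{L^2(\gamma)}\le\xi^{|\mathcal I|}$. Splitting at $|\mathcal I|=N/2$ gives
$$\|F_{>R}\|_{L^2(\gamma)}\le2^{-R/2}(1+\xi)^N+2^N\xi^{N/2}\le e^{-R/3}+2^{-N}.\tag{8}$$

*Low degrees.* Let $\varphi(x)=\sum_i\log\hat g_i(x/\sqrt{\eta N})$, as a formal series. Its terms of degree at most $2$ vanish, by the assumptions on the means and covariances. By (3) and Cauchy–Schwarz, $[\hat g_i-1]_1\le\xi\sqrt{e-1}$, so $[\log\hat g_i]_1\le4\xi$. Since $C_2\sqrt R\le\sqrt{\eta N}$, we get $[\varphi]_{C_2\sqrt R}\le4\xi N\le\kappa R$.

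Take $G$ from Lemma A.3. Because $\hat F(x)=e^{\varphi(\sqrt\eta x)}$, the functions $F$ and $\mathsf O_{\sqrt\eta}G$ agree on the chaoses up to $R$. By (8) and the lemma, they differ by $O(e^{-R/3})$ in $L^2(\gamma)$.

The probability density $\tilde G=G_+/\int G_+\,d\gamma$ is within $4e^{-R/2}$ of $G$ in $L^1(\gamma)$. Hence $F$ is within $O(e^{-R/3})$ of $\mathsf O_{\sqrt\eta}\tilde G$ in $L^1(\gamma)$. The latter is the density of a law with Gaussian factor $(1-\eta)I$. ∎

### A.4 Proof of Theorem 3.3

Put $\beta=\eta/6$. We first choose $\xi'\in(0,\beta)$ with the following property.

**($*$)** A sum of $N'$ independent $(1-\xi')^{-1}$-dominated vectors is within $2e^{-cN'}$ of a law with Gaussian factor $(1-\beta)^2N'I$.

By Lemma A.1, such vectors have means of norm $O(\sqrt{\xi'})$ and covariances within $O(\sqrt{\xi'})$ of $I$ in Frobenius norm. Centre each vector and multiply it by the inverse square root of the average covariance. Each resulting law is at most $(1-\xi')^{-1}\mathcal N(a,I+D)$, with $\|a\|,\|D\|_F=O(\sqrt{\xi'})$. A Gaussian integral gives
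$$\int\Big(\frac{d\mathcal N(a,I+D)}{d\gamma}\Big)^2d\gamma=\det(I-D^2)^{-1/2}e^{a^\top(I-D)^{-1}a}=1+O(\xi').$$
So each new density is within $O(\sqrt{\xi'})$ of $1$ in $L^2(\gamma)$. For small $\xi'$, Proposition A.4 applies with $\beta$ in place of $\eta$, and the average covariance is at least $(1-\beta)I$. This proves ($*$).

Let $\Sigma_*=\operatorname{Cov}(S)/N$. Choose $L$ so that Lemma A.2 holds with error $\xi'$ and $9M^2/\sqrt L\le\beta$. Assume $N\ge L/\beta$. Permute the summands at random and form $\lfloor N/L\rfloor$ blocks of size $L$. The average covariance of a block has mean squared Frobenius distance at most $9M^2/L$ from $\Sigma_*$. By Markov's inequality, some permutation has
$$N_1\ge(1-\beta)\lfloor N/L\rfloor\ge(1-\beta)^2N/L$$
blocks for which this distance is at most $L^{-1/4}$. Fix such a permutation.

Each of these block sums is within $\xi'$ of some $\mathcal N(a_j,L\Sigma_*)$. Taking the minimum of the two densities and rescaling, we write its law as
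$$(1-\xi')Q_j+\xi'Q_j',\qquad Q_j\le(1-\xi')^{-1}\mathcal N(a_j,L\Sigma_*),$$
with probability measures $Q_j,Q_j'$. Draw the mixture labels independently. By Hoeffding's inequality, at least $(1-2\beta)N_1$ blocks use $Q_j$, except with probability $e^{-2\beta^2N_1}$.

Condition on such labels, and apply ($*$) to those blocks after an affine change of variables. Their sum is within $2e^{-cN}$ of a law with Gaussian factor
$$(1-\beta)^2(1-2\beta)N_1L\Sigma_*\succeq(1-6\beta)N\Sigma_*=(1-\eta)\operatorname{Cov}(S).$$
Adding the remaining summands and averaging over the labels proves the theorem. ∎

## B Differential Privacy of FLS

### B.1 Proof of Proposition 2.3

The conversion to $(\epsilon,\delta')$-DP follows from the formula for the Gaussian pair (Dong et al., 2022) and the two TV bounds.

For composition, let $G_\mu(x)=\Phi(\Phi^{-1}(1-x)-\mu)$, extended by zero for $x>1$. A test of level $x$ between a $(\mu,\delta)$-GDP pair has type II error at least $(G_\mu(x+\delta)-\delta)_+$. One fixed pair attains this bound. It is obtained by moving the upper $\delta$-tail of $\mathcal N(0,1)$ and the lower $\delta$-tail of $\mathcal N(\mu,1)$ to two new atoms.

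By the composition theorem of Dong et al. and Blackwell's theorem, an adaptive composition is a post-processing of the product of these fixed pairs. That product is within $\sum\delta_t$ of a Gaussian pair with shift $(\sum\mu_t^2)^{1/2}$. ∎

### B.2 Three comparisons with a Gaussian

The first lemma is a continuous-time form of fully adaptive Gaussian composition (Smith and Thakurta, 2022).

**Lemma B.1.** Let $B$ be a Brownian motion and $w$ an adapted drift with $\Pr(\int_0^t\|w\|^2>\mu^2)\le\delta$, where $\mu>0$. Then $\mathcal N(0,tI)$ and the law of $B_t+\int_0^tw$ are $(\mu,\delta)$-GDP.

*Proof.* Switch the drift off when its energy reaches $\mu^2$. This changes the endpoint with probability at most $\delta$. Continue it on $[t,t+1]$ with an $\mathcal F_t$-measurable constant value that makes the total energy exactly $\mu^2$. Then $V=\int_0^{t+1}\langle w,dB\rangle$ has deterministic total quadratic variation, so $V\sim\mathcal N(0,\mu^2)$.

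By Girsanov's theorem, $B+\int w$ is a Brownian motion under $d\mathbb Q=e^{-V-\mu^2/2}d\mathbb P$. The statistic $V/\mu+\mu$ is sufficient for $(\mathbb Q,\mathbb P)$, and its laws are $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. The conditional law of the endpoint given this statistic is the required kernel. ∎

**Lemma B.2.** Let $X$ be $M$-dominated with mean $m$, and let $Z\sim\gamma$ be independent of it. For $\beta\in(0,1)$ and $s\ge1$, the laws of $X-m+\sqrt sZ$ and $\sqrt{s+1}Z$ are $\big(\beta/\sqrt s,\ 4Me^{-\beta^2s/(256M^4)}\big)$-GDP.

*Proof.* Let $Y$ be the Föllmer process of $X$, and put $t=1/(s+1)\le\frac12$. Given $Y_1$, the process is a Brownian bridge. So $Y_t/t-m$ has the law of $X-m+\sqrt sZ$. Also $Y_t-tm=B_t+\int_0^t(u_r-m)\,dr$. By Lemma B.1, it suffices to bound the probability that $\sup_{r\le t}\|u_r-m\|>\beta$.

This probability is at most $M$ times its value when $Y$ has Wiener law. Under that law, $h(r,Y_r)$ and $\nabla h(r,Y_r)$ are martingales started at $1$ and $m$. Bessel's inequality gives
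$$\|\nabla h\|^2\le\frac{M^2}{1-r},\qquad\|\nabla^2h\|_F^2\le\frac{2M^2}{(1-r)^2}.$$
Both quadratic variations therefore have trace at most $8M^2t$ at time $t$.

Put $\omega=\beta/(4M)$. Except with probability $4e^{-\omega^2/(16M^2t)}$, both martingales stay within $\omega$ of their starting points. In that case
$$\|u_r-m\|=\frac{\|\nabla h-hm\|}{h}\le2\omega(1+\|m\|)\le\beta .\qquad∎$$

**Lemma B.3.** If $D$ is symmetric, $\|D\|\le r$ with $0<r\le\frac12$, and $x>0$, then $\mathcal N(0,I)$ and $\mathcal N(a,I+D)$ are $(\mu,e^{-x})$-GDP with
$$\mu=\Big(\|a\|^2+\frac{\|D\|_F^2}{2(1-r)^2}\Big)^{1/2}+3r\sqrt x .$$

*Proof.* For the second law, $\Gamma_s=(I+D)(I+sD)^{-1}$. By (1), its Föllmer drift is $u_t=a+\int_0^tD(I+sD)^{-1}dB_s$. This is a Gaussian vector in $L^2([0,1];\mathbb R^d)$. Its mean squared norm is at most the expression in parentheses, and its variance in any unit direction is at most $(2r)^2$. By Gaussian concentration, its norm exceeds $\mu$ with probability at most $e^{-x}$. Apply Lemma B.1. ∎

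### B.3 Proof of Theorem 3.5

Multiply the output by $A^{-1/2}$, so that $A=I$, $H=JJ^\top$ and $H'=J'J'^\top$. Let $\beta\le\frac18$ be a small absolute multiple of $\eta$. We may assume $\tau\le\beta$. Put $s=\beta/\tau\ge1$.

Apply Theorem 3.3 to the $K$ vectors of each common example. If the $J_i$ coincide, apply it to all $bK$ vectors at once. In either case, up to TV error $\delta_0$, the common examples contribute a law $\nu*\mathcal N(0,(1-\beta)KI)$. Convolution with $\nu$ is post-processing. It remains to compare
$$J\sum_kX_k+\mathcal N(0,(1-\beta)KI)\qquad\text{and}\qquad J'\sum_kX_k'+\mathcal N(0,(1-\beta)KI),\tag{9}$$
where $X_k$ and $X_k'$ come from the two versions of the replaced example.

Define
$$C=(1-\beta)I-sH-(s+1)H',\qquad C'=(1-\beta)I-(s+1)H-sH'.$$
Both are at least $(1-4\beta)I$, and $C'-C=H'-H$. With standard Gaussians $Z_k,Z_k'$, consider two lists of $2K+1$ independent vectors:

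| | First batch | Second batch |
|---|---|---|
| $Y_k$ | $X_k-m+\sqrt sZ_k$ | $\sqrt{s+1}Z_k$ |
| $Y_k'$ | $\sqrt{s+1}Z_k'$ | $X_k'-m'+\sqrt sZ_k'$ |
| $G$ | $\mathcal N(KJm,KC)$ | $\mathcal N(KJ'm',KC')$ |

The same map $J\sum Y_k+J'\sum Y_k'+G$ sends the two lists to the two laws in (9).

By Lemma B.2, each of the first $2K$ pairs is $(\sqrt{\beta\tau},4Me^{-c/\tau})$-GDP.

For the last pair, whiten by $(KC)^{-1/2}$ and use Lemma B.3 with
$$\|a\|^2\le\frac{K\|v\|^2}{1-4\beta},\qquad D=C^{-1/2}(H'-H)C^{-1/2},\qquad r=2\tau,\qquad x=\beta^2/\tau .$$
Here $\|D\|_F\le\|H-H'\|_F/(1-4\beta)$ and $3r\sqrt x=6\beta\sqrt\tau$. Since $(p+q)^2\le(1+\beta)p^2+2q^2/\beta$, the squared GDP parameter of this pair is at most
$$(1+O(\beta))\big(K\|v\|^2+\tfrac12\|H-H'\|_F^2\big)+72\beta\tau .$$
Compose the $2K+1$ pairs by Proposition 2.3. The additive terms total $(2K+72)\beta\tau$, and the errors total $8MKe^{-c/\tau}+e^{-\beta^2/\tau}$. Taking $\beta/\eta$ small and decreasing $c$ proves the theorem. ∎

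### B.4 Proof of Theorem 3.4

When all the matrices $J$ are the identity, $A=b\bar\Sigma$ and $H=H'$. By Lemma A.1 we may take $\tau=2M^2/b$, and
$$b\|v\|^2=(m-m')^\top\bar\Sigma^{-1}(m-m')\le16M^2\log M .$$
Theorem 3.5, with a smaller $\eta$ depending on $M$, gives the one-step bound.

For $\mathcal W=\{\pm1\}$, Proposition 3.2 gives $\|m-m'\|^2\le8/\pi$ and $\bar\Sigma\succeq(1-2/\pi)I$. The quadratic form is then at most $8/(\pi-2)$. These bounds hold at every parameter value, so Proposition 2.3 gives the bound for $T$ steps. ∎

## C Proof of Theorem 4.2

**Algorithm.** Set $\sigma=\alpha/\sqrt d$. For a given example and parameter, let
$$s(z)=\frac{\ell(\theta+\sigma z)-\ell(\theta-\sigma z)}{2\sigma}.$$
The smoothed loss $\ell_\sigma(\theta)=\mathbb E\ell(\theta+\sigma z)$ is convex and within $\alpha$ of $\ell$, and $\nabla\ell_\sigma(\theta)=\mathbb E[zs(z)]$.

The function $s$ is odd and $1$-Lipschitz, so $\Pr(|s|>t)\le2e^{-t^2/2}$. Choose $r\asymp\sqrt{\log(1/\alpha)}$ so that the truncation $s_r$ of $s$ to $[-r,r]$ satisfies $\|s-s_r\|_{L^2(\gamma)}\le\alpha$.

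At step $t$, publish one threshold $\vartheta_t$, uniform on $[-r,r]$. Draw a secret uniform batch without replacement, and select $X_i=z_i\operatorname{sign}(s_i(z_i)-\vartheta_t)$. Run projected stochastic gradient descent with $\hat g=rU_t/(b+1)$.

**Accuracy.** Averaging over the threshold gives $r\,\mathbb E_{\vartheta}\operatorname{sign}(s-\vartheta)=s_r$. By Cauchy–Schwarz, $\hat g$ has bias at most $\alpha$ for the gradient of the smoothed empirical loss.

Given the batch and threshold, the $X_i$ are independent, with means of norm at most $1$ and $\mathbb E\|X_i\|^2=d$. Hence $\mathbb E\|\hat g\|^2\le V:=r^2(1+d/b)$. Take $T=\lceil V/\alpha^2\rceil$ steps of size $(VT)^{-1/2}$. The standard projected-gradient inequality bounds the expected excess smoothed risk of the averaged iterate by $\sqrt{V/T}+\alpha\le2\alpha$. Smoothing adds $O(\alpha)$.

**Privacy.** Condition on the thresholds. Since $\log(T/\delta)=O(\iota)$, take $b=\lceil C'\iota\rceil$ for a large absolute constant $C'$. By Theorem 3.4 and Proposition 2.3, each step is $(1,\delta/(2T))$-DP as a function of its batch.

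Sampling at rate $q=(b+1)/n$ makes each step $(2q,\delta/(2T))$-DP (Balle et al., 2018). By advanced composition (Dwork and Roth, 2014), the run is $(O(q\sqrt{T\iota}+Tq^2),\delta)$-DP. Finally,
$$q\sqrt{T\iota}=O\Big(\frac{\iota^{3/2}\sqrt{d+\iota}}{n\alpha}\Big),$$
which is at most a small multiple of $\epsilon$ by the assumption on $n$. That assumption also ensures $b+1\le n$. The number of forward passes is $2(b+1)T=O((d+\iota)\alpha^{-2}\log(1/\alpha))$. ∎

## D Limitations and Future Work

The leading constants in $\mu$ are sharp, but the exponent $c(M,\eta)$ produced by the proof is very small. The theorems therefore do not yet give numerical certificates at ordinary batch sizes.

The perturbations must be secret and independent across examples, and the analysis assumes exact arithmetic. Sharing one perturbation across the batch is not covered.

For activation perturbation, Theorem 3.5 depends on the common examples through $A$. A guarantee over all datasets needs a bound on leverage, or a private test of it. Estimators that weight a perturbation by a continuously varying loss are not covered either. Section 4.1 shows that they can fail in high dimension, and it remains open whether normalizing such weights restores dimension-free privacy for every loss.
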